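# Limits of Pure Dynamic Programming for Tolerance Analysis of Several Knapsack Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolerance analysis asks how much the data of a problem may change before an optimal solution is lost. For the 0-1 knapsack problem with $n$ items and capacity $c$, Pisinger and Saidi answer this for every single item in total time $O(nc\log n)$, by solving all subproblems with one item removed. We study how far this extends to $f$ items changed together. The model is pure dynamic programming: only $\max$ and $+$ are used, and the operations are chosen without inspecting the profits.

After $O(nc\log^2 n)$ operations of preprocessing, any subproblem with two items removed can be solved with $O(c)$ operations. This breaks down at three items. For every preprocessing budget $nc\,\mathrm{polylog}(n)$, there is an instance on which some subproblem needs $nc/\mathrm{polylog}(n)$ further operations, almost the cost of starting again.

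For profit perturbations we determine the trade-off for randomized programs, up to logarithmic factors. Let solutions have at most $K$ items, and let the weights be bounded by a sufficiently large polynomial in $n$. For $v$ up to about $K^{1/3}$, making each subproblem $v$ times cheaper than a full solve takes, in the worst case, preprocessing worth $v^{\kappa-1}$ full solves. Here $f\ge2$ is fixed, $\kappa=f/2$ for even $f$, and $\kappa=f/2+1/(2f+4)$ for odd $f$. No complexity assumptions are used.

**Keywords:** Sensitivity Analysis; Knapsack Problem; Dynamic Programming; Lower Bounds; Tropical Circuits

## 1 Introduction

The coefficients of an optimization problem are often estimates, and they are seldom revised one at a time. It is therefore natural to invest some work in advance, so that the effect of a revision can be found without solving the problem again.

For the 0-1 knapsack problem, Hifi et al. [6] computed exact and approximate tolerance limits for the profit or weight of one item. Pisinger and Saidi [13] found all exact limits in amortized time $O(c\log n)$ per item. Their tree of overlapping subproblems produces the $n$ dynamic programming tables with one item missing, at the price of $O(\log n)$ ordinary solves.

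The objective of this paper is to find out whether such savings survive when $f$ items are perturbed together. An algorithm first spends $P$ operations on preprocessing. It is then given a set of at most $f$ items and a capacity, and spends $Q$ operations on the subproblem without these items. We allow every pure dynamic program, that is, every $(\max,+)$ circuit in the profits. The circuit may depend arbitrarily on the weights, and it need not be organized in tables.

Table 1 gives the results. In the last row the weights are $O(W)$ and feasible solutions have $O(K)$ items. We put

$$
S=nW\sqrt K,\qquad r=\lceil f/2\rceil,\qquad \kappa=\frac{2r^2}{4r-f}. \tag{1}
$$

On our hard instances, $S$ is the cost of one randomized solve, up to logarithmic factors. For $f=2,3,4,5$ the exponent $\kappa-1$ equals $0,\ 3/5,\ 1,\ 11/7$. In both settings, a polylogarithmic overhead suffices for two items and fails for three.

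**Table 1:** Cost in pure dynamic programming. The third row holds on suitable instances, for $1\le\lambda\le n^{1/13}$. The last row gives matching worst-case bounds for randomized programs. It omits logarithmic factors and assumes $n^{f+3}\le W\le n^{O(1)}$, $K\le n/10$ and $1\le v\le K^{1/3}/(C\log n)$ for a constant $C$.

| Items removed | Capacities | Preprocessing $P$ | Query $Q$ | Source |
|---|---|---|---|---|
| 1 | all | $O(nc\log n)$ | table look-up | [13] |
| 2 | all | $O(nc\log^2n)$ | $O(c)$ | Proposition 1 |
| 3 | all | at most $\lambda nc$ | $\Omega\big(nc/(\lambda^{10}\log^{44}n)\big)$ | Theorem 2 |
| fixed $f\ge2$ | near $c$ | $Sv^{\kappa-1}$ | $S/v$ | Theorems 1 and 3 |

Belgacem and Hifi [2] studied perturbations of the profits of a subset of items. Preprocessing for several deletions is well studied for shortest paths, see e.g. Duan and Pettie [3]. Lower bounds for $(\max,+)$ circuits by means of parse trees go back to Jerrum and Snir [9]; see also [11, 12]. The closest lower bound for the knapsack problem that we know is by Jukna [10], who showed that incremental dynamic programs need about $nc$ subproblems for one solve. We know of no earlier trade-off between preprocessing and query cost for this problem. Our upper bound combines the tree of [13] with random ordering and truncated tables, as used by He and Xu [5].

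Section 2 defines pure dynamic programming. Section 3 formulates the problem and treats two items. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm. The hard weights are constructed in Appendix A.

## 2 The 0-1 Knapsack Problem

The items $[n]=\{1,\dots,n\}$ have positive integer weights $w_i$ and nonnegative integer profits $p_i$. We identify sets with their 0-1 vectors, write $w(x)=\sum_{i\in x}w_i$, and assume $w([n])>c$. For $D\subseteq[n]$ and an integer $0\le d\le c$, let

$$
z(KP[d]\setminus D)=\max\{p(x): x\subseteq[n]\setminus D,\ w(x)\le d\}.
$$

The *table* $T_Y$ of a set $Y$ lists, for each capacity, the best profit obtainable from $Y$. An item $i\notin Y$ is *inserted* by the recursion

$$
T_{Y\cup\{i\}}(d)=\max\{T_Y(d),\ T_Y(d-w_i)+p_i\},\qquad T_\emptyset(d)=0, \tag{2}
$$

where terms with a negative argument are dropped.

### 2.1 Pure Dynamic Programming

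Fix the weights and the capacity. A *circuit* is a directed acyclic graph with input nodes $p_1,\dots,p_n$ and $0$. Each of its other nodes, the *gates*, takes the maximum or the sum of two nodes. Recursion (2) and the tree of [13] are circuits.

Each node $g$ *produces* a nonempty set $X_g$ of vectors. The input $0$ produces the zero vector, and $p_i$ produces the $i$th unit vector. A max gate takes the union of the two sets, and a sum gate takes all pairwise sums. The value of $g$ is $\max_{y\in X_g}p\cdot y$. We define the *support* and the *weight* of $g$ as

$$
V_g=\{i: y_i>0\text{ for some }y\in X_g\},\qquad \hat w_g=\max_{y\in X_g}w\cdot y .
$$

Both depend only on the part of the circuit below $g$.

A vector $x$ produced at the output has a *parse tree*. It starts at the output, follows one input of each max gate and both inputs of each sum gate, and its leaves add up to $x$. A circuit is *safe* for $(D,d)$ if its output is at most $z(KP[d]\setminus D)$ for all profits.

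**Lemma 1** *Consider a safe circuit for $(D,d)$ and a set $x$ with $x\cap D=\emptyset$ and $w(x)=d$.*

*i) If the output is exact for the profit vector $p=x$, then the circuit produces $x$.*

*ii) Every node $g$ in a parse tree of $x$ contributes exactly $x\cap V_g$, and satisfies $w(x\cap V_g)=\hat w_g$ and $V_g\cap D=\emptyset$. If $g$ is a sum gate, its inputs have disjoint supports.*

**Proof:** Apply safety to the unit profit vectors and to $p=w$. This shows that the output produces only 0-1 vectors that avoid $D$ and weigh at most $d$. In i), exactness gives a produced set containing $x$, and the weight bound forces it to equal $x$.

For ii), let $x_g$ be the contribution of $g$. For each $y\in X_g$, the output also produces $x-x_g+y$. Hence $w\cdot y\le w(x_g)$, and $y$ is a 0-1 vector avoiding both $D$ and $x\setminus x_g$. All the claims follow. ∎

## 3 Tolerance Analysis of Several Items

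Suppose that the items of a set $D$ receive new profits $p'$ and new weights $w'$. The perturbed optimum is

$$
\max_{E\subseteq D,\ w'(E)\le c}\ \big\{p'(E)+z(KP[c-w'(E)]\setminus D)\big\}. \tag{3}
$$

For $|D|=1$, this is the identity from which the tolerance limits in [13] are derived. As there, the work lies in solving the subproblems. Setting the profits in $D$ to zero already leads to $z(KP[c]\setminus D)$. Profit perturbations involve only capacities within $|D|\max_iw_i$ of $c$, whereas weight perturbations can involve any capacity.

A *query* is a pair $(D,d)$ with $|D|\le f$ and $0\le d\le c$. A *scheme of cost $(P,Q)$* has a preprocessing circuit with at most $P$ gates. For each query under consideration, it extends this circuit by at most $Q$ *query gates* and designates a safe output. The scheme is *exact* if the output always equals $z(KP[d]\setminus D)$.

A *randomized scheme* is a probability distribution on schemes of cost $(P,Q)$ such that, for each query and each profit vector, the output is exact with probability at least $1/2$. Exact schemes are a special case.

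**Proposition 1** *For $f=2$, every instance has an exact scheme for all queries with $P=O(nc\log^2n)$ and $Q=O(c)$.*

**Proof:** Each bit of the item numbers splits $[n]$ into two sets $Y_0,Y_1$. For each of these sets, compute its table and all tables with one item removed. The tree of [13] does this with $O(nc\log n)$ gates per bit.

For a query $(D,d)$, choose a bit for which each side contains at most one item of $D$. Combine the two tables as in Horowitz and Sahni [8]:

$$
z(KP[d]\setminus D)=\max_{0\le e\le d}\{T_{Y_0\setminus D}(e)+T_{Y_1\setminus D}(d-e)\}. \qquad ∎
$$

## 4 Lower Bounds

From now on $f\ge2$ is fixed, constants may depend on $f$, and $n$ is sufficiently large. We use the notation (1) and write $L=\ln W$.

**Theorem 1** *There is a constant $C$ with the following property. For all integers $W\ge n^{f+3}$ and $(CL)^3\le K\le n/10$, there is an instance with weights in $(W,2W]$ and capacity $c\in[KW/2,5KW]$ such that, for $1\le v\le K^{1/3}/(CL)$, every randomized scheme for the queries $(D,c)$ satisfies*

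$$
Q\le \frac{S}{Cv}\quad\Longrightarrow\quad P\ge\frac{S\,v^{\kappa-1}}{C\,L^{f+1}} .
$$

**Comment:** A circuit for the original optimum gives a scheme with $P=0$, by replacing the profits in $D$ with $0$. Taking $v=1$ shows that one solve needs more than $S/C$ gates. For $K=\lfloor n/10\rfloor$ this is $\Omega(n^{3/2}W)$, which matches the algorithm of [5] up to logarithmic factors.

**Theorem 2** *Let $f=3$ and $1\le\lambda\le n^{1/13}$. There is an instance with $c\le n^7$ on which every randomized scheme for all queries satisfies*

$$
P\le\lambda nc\quad\Longrightarrow\quad Q=\Omega\!\left(\frac{nc}{\lambda^{10}\log^{44}n}\right).
$$

The exponents in Theorem 2 have not been optimized.

The main idea is to follow the parse tree of a random solution. A gate that divides the items into three large parts prescribes two partial weights, and hence serves very few solutions. The parse tree therefore consists essentially of at most two chains of small insertions. If the query is cheap, both chains soon enter the preprocessing circuit. This gives two precomputed supports that cover almost all items but avoid $D$. We then bound how many sets $D$ can be avoided in this way.

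### 4.1 The Instance

Let $n,K,W$ be as in Theorem 1. Write $\nu(V)=|V|/n$ for the *density* of $V$ and $\bar V=[n]\setminus V$ for its complement. Put

$$
\omega=W\sqrt K,\qquad \delta=2000\,L\,K^{-1/3}.
$$

Thus $S=n\omega$. For $C$ large, the range of $v$ in Theorem 1 gives $\delta\le10^{-6}/v$.

For $\rho\in[K/n,2K/n]$, let $\Pr_\rho$ refer to a random set $x$ that contains each item independently with probability $\rho$.

**Lemma 2** *There are distinct weights in $(W,2W]$ such that, for all these $\rho$, all $V$ with $\nu(V)\ge\delta$, and all integers $t$,*

$$
\Pr\nolimits_\rho[w(x\cap V)=t]\le\frac1{\omega\sqrt{\nu(V)}} .
$$

The proof is in Appendix A. Fix such weights.

The mean of $w(x)$ lies in $[KW,4KW]$ and its variance is at most $8\omega^2$. By Chebyshev's inequality, $w(x)$ is within $4\omega$ of its mean with probability at least $1/2$. So there is an integer $c_\rho\in[KW/2,5KW]$ with

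$$
\Pr\nolimits_\rho[w(x)=c_\rho]\ge\frac1{18\omega}. \tag{4}
$$

Let $\mu$ be the distribution of $x$ conditioned on $w(x)=c_\rho$. Every such set has at most $5K\le n/2$ items.

The *mass* of $V$ is $m(V)=|x\cap V|/(\rho n)$. We call $V$ *typical* for $x$ if $|m(V)-\nu(V)|\le\delta$ and, in case $\nu(V)\ge\delta$, also

$$
|w(x\cap V)-\rho w(V)|\le10W\sqrt{K\nu(V)L}. \tag{5}
$$

By Bernstein's inequality, the first condition fails under $\Pr_\rho$ with probability at most $2e^{-\delta^2K/3}$. In (5), the summands are at most $2W$, the variance is at most $8K\nu(V)W^2$, and $K\nu(V)\ge2000L$. So (5) fails with probability at most $2e^{-5L}$. By (4), every fixed $V$ satisfies

$$
\mu(V\text{ is not typical})\le72\,\omega W^{-5}. \tag{6}
$$

### 4.2 The Contribution of One Gate

Let $g$ be a sum gate whose inputs have disjoint supports. It partitions $[n]$ into the smaller input support $U_g$, the larger input support $H_g$, and the outside $O_g=\bar V_g$. Ties are broken in a fixed way.

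We say that $g$ *fits* $x$ if $w(x\cap U_g)$ and $w(x\cap H_g)$ equal the weights of the respective inputs. By Lemma 1, every sum gate in a parse tree of $x$ fits $x$. We call $g$ a *triple gate* if all three parts have density at least $\delta$.

If $g$ fits $x$ and $\nu(H_g),\nu(O_g)\ge\delta$, its *charge* is

$$
\varphi_g(x)=m(U_g)\sqrt{\nu(H_g)\,\nu(O_g)} .
$$

In all other cases, and for all other gates, the charge is zero.

**Lemma 3** *Under $\mu$, a triple gate fits with probability at most $32/W^2$, and every gate has expected charge at most $36/S$.*

**Proof:** If $g$ fits $x$ and $w(x)=c_\rho$, then the weights of $x$ on all three parts are prescribed. Under $\Pr_\rho$ the three parts are independent.

For a triple gate, Lemma 2 gives a factor of at most $\sqrt3/\omega$ for the largest part. It gives at most $1/W$ for each of the others, since $K\delta\ge1$. Dividing by (4) proves the first claim.

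For any set $U$ and integer $t$,

$$
\sum_{i\in U}\Pr\nolimits_\rho[i\in x,\ w(x\cap U)=t]
=\frac{\rho}{1-\rho}\sum_{i\in U}\Pr\nolimits_\rho[i\notin x,\ w(x\cap U)=t-w_i]\le2\rho .
$$

The events in the second sum are disjoint because the weights are distinct. Hence the mass $m(U_g)$, multiplied by the indicator that $U_g$ has its prescribed weight, has expectation at most $2/n$. Applying Lemma 2 to $H_g$ and $O_g$, and then (4), gives

$$
\mathbb E_\mu\varphi_g\le18\omega\cdot\frac2n\cdot\frac1{\omega^2}=\frac{36}S. \qquad ∎
$$

### 4.3 Queries Covered by Two Supports

For disjoint sets $A,B$, we call $\bar A\setminus B$ their *hole*. The pair is *admissible* if

$$
\nu(\bar A\setminus B)\sqrt{\nu(\bar A)}\le1/v. \tag{7}
$$

The next lemma is the source of the exponent $\kappa$. Its proof uses the ball-growing method of Awerbuch [1]. A related difference between even and odd parameters occurs for short distances in the hypercube [14].

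**Lemma 4** *Let $\mathcal V$ be a family of $M\ge2$ subsets of $[n]$, and let $k_1,\dots,k_f$ be independent uniform items. The probability that the hole of some admissible pair from $\mathcal V$ contains all of them is*

$$
O\big(M(\log M)^f\,v^{-\kappa}\log 2v\big).
$$

**Proof:** We may assume $v>1$. Consider the $O(\log2v)$ powers of two $\beta\in[v^{-2/3},1]$, and put $\tau=1/(v\sqrt\beta)\le\beta$. For one of these values, a given admissible pair satisfies

$$
\nu(\bar A)\le\beta,\qquad\nu(\bar A\setminus B)\le2\tau. \tag{8}
$$

Indeed, take the least $\beta\ge\nu(\bar A)$. If $\nu(\bar A)>\beta/2$, use (7). Otherwise $\beta$ is the smallest value, so $\beta<2v^{-2/3}$ and $\nu(\bar A)\le v^{-2/3}\le2\tau$. We may therefore fix $\beta$.

Form a bipartite graph with the sets $\bar A$, $A\in\mathcal V$, on one side and the sets $B\in\mathcal V$ on the other. Join $\bar A$ and $B$ if $B\subseteq\bar A$ and (8) holds, and discard isolated vertices. Every remaining vertex is a set of density at most $\beta$.

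Choose a vertex $Z$, and let $N_j$ be the ball of radius $j$ around it. Take the least $j$ with $|N_{j+1}|\le2|N_j|$; then $j\le\log_2 2M$. Record $N_{j+1}$ as a cluster with centre $Z$, delete $N_j$, and repeat in the remaining graph. The clusters have total size at most $4M$. Each edge lies in the cluster recorded when its first endpoint is deleted. Each member of a cluster differs from the centre in a set of density $O(\tau\log M)$.

Suppose that all $k_i$ lie in $\bar A\setminus B$ for an edge in the cluster of $Z$. Let $J=\{i:k_i\in Z\}$ and $a=|J|$. Then both of the following hold:

- $k_i\in Z\setminus B$ for all $i\in J$;
- $k_i\in Z$ for $i\in J$, and $k_i\in\bar A\setminus Z$ for $i\notin J$.

Each statement involves only the centre and one member of the cluster. For fixed $J$, two union bounds therefore give the probability bound

$$
O\big(M(\log M)^f\big)\cdot\min\{\tau^a,\ \beta^a\tau^{f-a}\}.
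$$

There are $2^f$ sets $J$, so it remains to bound the minimum by $v^{-\kappa}$.

Write $\beta=\tau^b$ with $0\le b\le1$, so that $1/v=\tau^{1+b/2}$. The minimum equals $\tau^e$, where $e=\max\{a,\ f-a+ab\}$. We have $e\ge\max\{a,f-a\}\ge r$ and $f\le e+a(1-b)\le e(2-b)$. Put $b_0=2-f/r$, so that

$$
\kappa=\frac r{1+b_0/2}=\frac{2f}{4-b_0^2}. \tag{9}
$$

If $b\le b_0$, then $e/(1+b/2)\ge r/(1+b_0/2)=\kappa$. If $b\ge b_0$, then $e/(1+b/2)\ge2f/(4-b^2)\ge\kappa$. In both cases $\tau^e\le v^{-\kappa}$. ∎

### 4.4 Counting Preprocessing Gates

Call a preprocessing gate $g$ *$\rho$-useful* if

$$
\nu(V_g)\ge v^{-2/3}/200\quad\text{and}\quad|\hat w_g-\rho w(V_g)|\le10W\sqrt{K\nu(V_g)L}. \tag{10}
$$

**Proposition 2** *Let $n,K,W,v$ be as in Theorem 1, with $C$ sufficiently large, and let $\rho\in[K/n,2K/n]$. Consider a randomized scheme for the queries $(D,c_\rho)$ with $Q\le S/(Cv)$ and $P\le Wn^{f+2}$. Its expected number of $\rho$-useful gates is $\Omega(Sv^{\kappa-1}/L^{f+1})$, with a constant independent of $C$.*

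**Proof:** Draw $x$ from $\mu$, and independently draw $D=\{k_1,\dots,k_f\}$ as in Lemma 4. Since $|x|\le n/2$, the two sets are disjoint with probability at least $2^{-f}$. Put $\sigma=2^{-f-2}$. By Lemma 1, the circuit for $D$ produces $x$ with probability at least $2\sigma$, over the choice of the scheme, $x$ and $D$. Hence, with probability at least $\sigma$, the chosen scheme has conditional success probability at least $\sigma$. It suffices to bound the number $P^*$ of $\rho$-useful gates in each such scheme. Fix one.

*Step 1: Good pairs.* Call $(x,D)$ *good* if the circuit for $D$ has the following properties:

- it produces $x$;
- $[n]$ and the supports of all its nodes are typical;
- no triple gate fits $x$;
- the query gates have total charge at most $144Q/(\sigma S)$.

The circuit has $O(W^2/n)$ nodes, and $D$ is independent of $x$. By (6) and Lemma 3, the second and third properties fail with probability $o(1)$. By Lemma 3 and Markov's inequality, the fourth fails with probability at most $\sigma/4$. So the pair is good with probability at least $\sigma/2$.

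Put

$$
\gamma=10^{-4}/v,\qquad\beta_0=(10\gamma)^{2/3}=v^{-2/3}/100 .
$$

Then $\delta\le\gamma/100$. For $C$ large, the query gates of a good pair have total charge at most $\gamma/4$.

*Step 2: At most two chains.* Fix a good pair and a parse tree of $x$. The *chain* of a node is the downward path that follows the selected input at each max gate and the larger support at each sum gate. By Lemma 1, the mass along a chain is unchanged at a max gate and drops by $m(U_g)$ at a sum gate $g$. It ends at a value of at most $1/K\le\delta$. We distinguish two cases.

i) *The chain of the output contains a sum gate $g_0$ with $\nu(U_{g_0})\ge\beta_0$.* Let $g_1,g_2$ be its inputs with supports $H_{g_0},U_{g_0}$, and put $\beta=\nu(U_{g_0})$. Since $g_0$ is not a triple gate, $\nu(O_{g_0})<\delta$.

ii) *There is no such gate.* Put $\beta=\beta_0$, and let $g_1$ be the first node on the chain with density at most $1-\beta$. It is not the output, whose density is at least $1-2\delta$. Its predecessor has mass at least $1-\beta-\delta$, and the last step loses mass at most $\beta+\delta$. Hence $\nu(V_{g_1})\ge1-2\beta-3\delta$. There is no $g_2$ in this case.

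In both cases,

$$
\beta\le\nu(\bar V_{g_1})\le3\beta,\qquad\nu(V_{g_1})\ge0.49 .
$$

Every sum gate $g$ on the chain of $g_1$ or $g_2$ has $\nu(O_g)\ge\delta$. It is not a triple gate, so $\nu(U_g)<\delta$ and $m(U_g)<2\delta$.

*Step 3: Both chains soon reach useful gates.* Put $\tau=\gamma/\sqrt\beta$, so that $100\delta\le\tau\le\beta_0/10$. The *segment* of $g_i$ consists of the sum gates $g$ on its chain with $m(V_g)>m(V_{g_i})-\tau$. The chain ends below this mass, so the values $m(U_g)$ on the segment add up to at least $\tau$. By typicality, each gate of the segment satisfies

$$
\nu(H_g)\ge\nu(V_{g_i})-\tau-4\delta\ge\nu(V_{g_i})-2\tau. \tag{11}
$$

On the first segment we thus have $\nu(H_g)\ge1/4$ and $\nu(O_g)\ge\beta$. On the second we have $\nu(H_g)\ge0.8\beta$ and $\nu(O_g)\ge0.49$. Each segment therefore has total charge at least $\tau\sqrt\beta/2=\gamma/2$. At least $\gamma/4$ of this belongs to preprocessing gates. These gates are $\rho$-useful, by (11), (5) and Lemma 1.

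*Step 4: Sampling.* Given $x$, mark each $\rho$-useful gate independently with probability $\min\{1,8\varphi_g(x)/\gamma\}$. The marks are independent of $D$. By Lemma 3, their expected number is at most $288P^*/(\gamma S)$.

For a good pair, a segment contains no marked gate with probability at most $e^{-2}$. So, with probability at least $\sigma/4$, the pair is good and each of its segments contains a marked gate. Let $A$ and $B$ be the supports of such gates on the first and second segment, with $B=\emptyset$ in Case ii).

By Lemma 1, the sets $A$ and $B$ are disjoint and their hole contains $D$. By (11), $\nu(\bar A)\le4\beta$. The hole has density at most $\delta+4\tau$ in Case i), and at most $4\beta_0=40\tau$ in Case ii). The left side of (7) is therefore at most $80\gamma<1/v$, and the pair is admissible.

By Markov's inequality, with probability at least $\sigma/8$ this happens while only $O(vP^*/S)$ gates are marked. Since the marks are independent of $D$, we can fix a nonempty set of $O(vP^*/S)$ gates that works for a random $D$ with probability at least $\sigma/8$. Apply Lemma 4 to their supports together with $\emptyset$. This family has at most $W^2$ members, so

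$$
\sigma/8=O\big((vP^*/S)\,L^{f+1}v^{-\kappa}\big).
$$

Hence $P^*=\Omega(Sv^{\kappa-1}/L^{f+1})$. ∎

### 4.5 Profit Perturbations

**Proof of Theorem 1:** Use the weights of Lemma 2, with $\rho=K/n$ and $c=c_\rho$. If $P\le Wn^{f+2}$, apply Proposition 2. Otherwise the claim follows from $Sv^{\kappa-1}\le Wn^{3/2+f/3}$. ∎

### 4.6 Weight Perturbations

When all capacities can be queried, Proposition 2 applies for many values of $\rho$, and these need different gates.

**Proof of Theorem 2:** Put

$$
W=n^6,\qquad v=\lambda^4L^{17},\qquad K=\lceil(CLv)^3\rceil,\qquad c=5KW,
$$

and use the weights of Lemma 2. Since $K=O(\lambda^{12}L^{54})$, we have $K\le n/10$ and $c\le n^7$. Moreover, $P\le\lambda nc\le Wn^5$. Suppose that $Q\le S/(Cv)$.

Let a gate $g$ be both $\rho$-useful and $\rho'$-useful. Since $w(V_g)\ge\nu(V_g)nW$, condition (10) gives

$$
|\rho-\rho'|\le\frac Kn\cdot20\sqrt{\frac L{K\nu(V_g)}}<\frac Kn\cdot300\,v^{1/3}\sqrt{L/K}.
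$$

Hence $[K/n,2K/n]$ contains $\Omega(v^{-1/3}\sqrt{K/L})$ equally spaced values such that no gate is useful for two of them. All their capacities $c_\rho$ are at most $c$. Adding the expectations from Proposition 2, with $\kappa=8/5$, yields

$$
P=\Omega\!\left(\frac{\sqrt K}{v^{1/3}\sqrt L}\cdot\frac{Sv^{3/5}}{L^4}\right)
=\Omega\!\left(\frac{nc\,v^{4/15}}{L^{9/2}}\right)
=\Omega\big(\lambda^{16/15}L^{1/30}\,nc\big).
$$

For large $n$ this contradicts $P\le\lambda nc$. Therefore

$$
Q>\frac S{Cv}=\frac{nc}{5Cv\sqrt K}=\Omega\!\left(\frac{nc}{\lambda^{10}L^{44}}\right). \qquad ∎
$$

## 5 Faster Tolerance Analysis

We now show that the exponent in Theorem 1 is attained. As in Proposition 1, the removed items are shared between two tables. For odd $f$, the table that receives the extra item covers only a small part of the instance, which shortens both tables.

**Theorem 3** *Consider any instance with weights at most $W$ in which no feasible solution has more than $K\le n$ items. For $1\le v\le K^{1/3}$, there is a randomized scheme for all queries with $c-fW\le d\le c$ such that*

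$$
P=O(Sv^{\kappa-1}\log^2n),\qquad Q=O\big((S/v)\log n\big).
$$

**Comment:** The instances of Theorem 1 meet these assumptions with $2W$ and $5K$ in place of $W$ and $K$. This changes $S$ only by a constant factor.

**Proof:** Renumber the items by a uniformly random permutation. For a set $Y$ of positions, keep only the entries $T_Y(e)$ with $e\ge0$ in the *window*

$$
|e-\nu(Y)c|\le C'W\Big(1+\sqrt{K\min\{\nu(Y),1-\nu(Y)\}}\Big)\log n, \tag{12}
$$

where $C'$ is a large constant. In Recursion (2), a missing entry with a nonnegative argument is read as $0$. No entry then exceeds its true value, so the scheme below is safe.

*Parameters.* Let $b_0=2-f/r$ as before. Choose powers of two $h=2^s$ and $u=2^t$ with $4f^2\le h\le u\le n$, $u=\Theta(v^{\kappa/r})$ and $h=\Theta(u^{b_0})$. By (9),

$$
u\sqrt h=\Theta(v),\qquad h^ru^{f-r}=\Theta(u^r)=\Theta(v^\kappa). \tag{13}
$$

For $0\le j\le t$, divide the positions by repeated halving into $2^j$ intervals of size at most $\lceil n/2^j\rceil$. Let $I_j(k)$ be the interval of level $j$ that contains position $k$.

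*Preprocessing.* For positions $k_1,\dots,k_f$ in distinct intervals of level $s$, define

$$
A_j=[n]\setminus\Big(\bigcup_{i\le r}I_{\min\{j,s\}}(k_i)\ \cup\ \bigcup_{i>r}I_j(k_i)\Big)\qquad(0\le j\le t),
$$

$$
B_j=\bigcup_{i\le r}\big(I_s(k_i)\setminus I_j(k_i)\big)\qquad(s\le j\le t).
$$

Both sequences start with the empty set and increase. We build one table for each tuple of intervals occurring in these definitions. A table of level $j$ is obtained from its predecessor by $O(n/2^j)$ insertions.

Since $h=O(K)$, the windows have length $O(W\sqrt K\,2^{-\min\{j,s\}/2}\log n)$ while $A_j$ is built, and $O(W\sqrt{K/h}\,\log n)$ while $B_j$ is built. The cost of level $j$ is as follows.

| Tables | Number, at most | Cost in units of $O(S\log n)$ |
|---|---|---|
| $A_j$, $j\le s$ | $2^{jf}$ | $2^{j(f-3/2)}$ |
| $A_j$, $j\ge s$ | $h^r2^{j(f-r)}$ | $h^{r-1/2}\,2^{j(f-r-1)}$ |
| $B_j$ | $2^{jr}$ | $h^{-1/2}\,2^{j(r-1)}$ |

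These costs are nondecreasing in $j$, and the first two agree at $j=s$. At $j=t$ the last two are $O(v^{\kappa-1})$ by (13). Summing over the levels gives the bound on $P$.

*Queries.* Pad $D$ to $f$ distinct items in a fixed way, and let $k_1,\dots,k_f$ be their positions. Two of them share an interval of level $s$ with probability at most $f^2/h\le1/4$. In that case we output $0$.

Otherwise $A_t$ and $B_t$ are disjoint, and their hole is $\bigcup_iI_t(k_i)$. Insert the $O(n/u)$ items of the hole that are not in $D$ into the table of $A_t$, obtaining the table of a set $A'$. Output the maximum of $0$ and the values $T_{A'}(e)+T_{B_t}(d-e)$, for $0\le e\le d$ in the window of $A'$. All windows involved have length $O(W\sqrt{K/h}\,\log n)$. Hence $Q=O(S\log n/(u\sqrt h))$, as claimed.

*Correctness.* Fix the profits and the query, and let $x$ be an inclusion-maximal optimal solution. Either $x=[n]\setminus D$ or $w(x)>d-W$. In both cases $c-(f+1)W\le w(x)\le d$.

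The scheme uses $n^{O(f)}$ sets $Y$ of positions, and this collection does not depend on the permutation. For each of them, $w(x\cap Y)$ is the sum of a sample without replacement from $n$ numbers in $[0,W]$, at most $K$ of which are nonzero. Bernstein's inequality holds for such samples [7]. Apply it to the smaller of $Y$ and $\bar Y$, and take a union bound. With probability at least $3/4$, both $w(x\cap Y)$ and $w(x\cap Y)+d-w(x)$ lie in the window (12) for every $Y$.

Induction over the insertions then gives $T_{A'}(e)\ge p(x\cap A')$ and $T_{B_t}(d-e)\ge p(x\cap B_t)$ for $e=w(x\cap A')$. So the output is exact with probability at least $1/2$. ∎

## 6 Conclusion

Overlapping subproblems let pure dynamic programming prepare for all perturbations of one or two knapsack items with polylogarithmic overhead. For three items, the same overhead saves at most a polylogarithmic factor per query in the worst case. For profit perturbations, we have found the exponent of the randomized trade-off for every fixed $f\ge2$, in the parameter range of Table 1.

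The lower bounds do not apply to algorithms that branch on the profits or subtract intermediate values, such as branch-and-bound solvers. They also require weights of at least $n^{f+3}$. The trade-off for smaller weights, for speed-ups beyond $K^{1/3}$, and for exact schemes remains open.

## Appendix A – Construction of the Weights

We prove Lemma 2 by the Fourier method for concentration functions, see Halász [4]. The weights will be random primes, so that no large set of items has a common divisor. Let $\|\alpha\|$ denote the distance from $\alpha$ to the nearest integer, and put $\varepsilon=K^{-1/3}$.

**Claim** *There are distinct primes $w_1,\dots,w_n\in(W,2W]$ such that, for every $\theta\in[1/(4W),1/2]$, at most $\delta n/2$ of them satisfy $\|\theta w_i\|\le\varepsilon$.*

**Proof:** Fix $\theta$ in this range. Dirichlet's approximation theorem gives coprime integers $a,q$ with $1\le q\le4W$ and $|q\theta-a|<1/(4W)$. The range of $\theta$ forces $q\ge2$.

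For $w\le2W$ we have $|\theta w-aw/q|<1/(2q)$. If $w\ne q$ is prime, then $q$ does not divide $aw$, and hence $\|\theta w\|\ge\frac12\|aw/q\|$. So $\|\theta w\|\le2\varepsilon$ confines $w$ to at most $8\varepsilon q$ nonzero residue classes modulo $q$. Each class has at most $W/q+1\le5W/q$ members in $(W,2W]$. Thus at most $40\varepsilon W+1\le41\varepsilon W$ primes in the interval satisfy $\|\theta w\|\le2\varepsilon$.

For large $W$, the interval contains at least $W/(3L)$ primes. Choose the $w_i$ independently and uniformly among them. They are distinct with probability $1-o(1)$. The expected number with $\|\theta w_i\|\le2\varepsilon$ is at most $123\varepsilon Ln$. By Chernoff's bound, this number exceeds $\delta n/2=1000\varepsilon Ln$ with probability at most $2^{-\delta n/2}\le W^{-3}$.

Take a union bound over a grid in $[1/(4W),1/2]$ with spacing at most $\varepsilon/(2W)$ and at most $W^2$ points. Moving $\theta$ to the nearest grid point changes each $\theta w_i$ by at most $\varepsilon$, which proves the claim. ∎

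**Proof of Lemma 2:** For $\rho\le1/2$,

$$
|1-\rho+\rho e^{2\pi\mathrm i\alpha}|^2=1-4\rho(1-\rho)\sin^2(\pi\alpha)\le e^{-8\rho\|\alpha\|^2}.
$$

Fourier inversion and $\rho\ge K/n$ give

$$
\Pr\nolimits_\rho[w(x\cap V)=t]\le\int_{-1/2}^{1/2}\exp\Big(-\frac{4K}n\sum_{i\in V}\|\theta w_i\|^2\Big)\,d\theta .
$$

For $|\theta|<1/(4W)$ we have $\|\theta w_i\|\ge|\theta|W$. This range contributes at most

$$
\int_{-\infty}^\infty e^{-4\omega^2\nu(V)\theta^2}d\theta=\frac{\sqrt\pi}{2\omega\sqrt{\nu(V)}} .
$$

For all other $\theta$, at least $\delta n/2$ items of $V$ have $\|\theta w_i\|>\varepsilon$. The integrand is then at most $e^{-2K\delta\varepsilon^2}\le W^{-2}\le1/(10\omega)$. The lemma follows from $\sqrt\pi/2+1/10<1$. ∎
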